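\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathcal R}
\newcommand{\Rs}{\mathcal R_{p_*}}
\newcommand{\V}{V_{\bm\xi^n}}
\newcommand{\Vh}{\hat V_{\bm\xi^n}}
\newcommand{\Q}{Q_{\bm\xi^n}}
\newcommand{\pn}{p_{\bm\xi^n}}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of the Performance Guarantees for\\
Bayesian Nonparametric Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning procedure can hedge against distributional uncertainty by
minimizing the average, under a Dirichlet process posterior, of a convex
transform of the risk. Bariletto and Ho (2024) introduced this procedure and
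established a finite-sample bound on its excess risk, together with almost sure
consistency. We give a simpler proof of both statements. One chain of
inequalities controls the procedure in terms of the uniform distance between
the transform and the identity. Consistency follows by squeezing, with no
smoothness and with only one of the three original conditions on the
transforms. The finite-sample bound follows with its original constants after
an affine rescaling of the transform, which does not move the minimizer. We
also give a short proof of convergence for the stick-breaking approximation of
the criterion.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning tasks ask for a decision $\theta\in\Theta\subseteq\mathbb R^d$
that minimizes $\Rs(\theta)$, where
\[
  \R_p(\theta):=\E_{\xi\sim p}[h(\theta,\xi)]
\]
and $p_*$ is an unknown law on $\Xi\subseteq\mathbb R^m$. Throughout, the loss
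$h:\Theta\times\Xi\to[0,K]$ is measurable in $\xi$, and $0<K<\infty$. The
learner sees a sample $\bm\xi^n=(\xi_1,\dots,\xi_n)$ with empirical
distribution $\pn$.

Distributionally robust methods guard against the discrepancy between $\pn$ and
$p_*$. Some take a worst case over distributions near $\pn$
\citep{mohajerin2018}, while others apply a risk measure to a parametric
posterior \citep{wu2018}. \citet{bariletto2024}, henceforth BH, minimize
\begin{equation}\label{eq:criterion}
  \V(\theta):=\E_{p\sim\Q}\big[\phi(\R_p(\theta))\big],
\end{equation}
with a Dirichlet process (DP) posterior $\Q$ and a continuous, convex, strictly
increasing transform $\phi:[0,K]\to\mathbb R_+$. The method was extended to
hierarchical DPs by \citet{bariletto2025}, and \citet{denti2026} characterize a
class of preferences that includes such criteria.

The main guarantee of BH has a finite-sample form (their Theorem 3.3) and an
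asymptotic form (their Theorem 3.4). Their proof, the simplest we are aware of,
has three stages. It first expands $\phi(\R_p(\theta))$ to second order around
$\Rs(\theta)$, for every $p$ and $\theta$, and integrates the remainder. It
then deduces a bound on the excess of $\phi\circ\Rs$. Finally, a sequence of
limit arguments returns from the scale of $\phi$ to the scale of the risk.

\paragraph{Contribution.}
We prove both theorems at full strength while staying on the scale of the risk.
There are two observations.
\begin{enumerate}
  \item If $\phi$ is within $\varepsilon$ of the identity, then $\V$ is within
  $\varepsilon$ of the posterior mean risk. This alone gives the asymptotic
  theorem.
  \item The minimizers of $\V$ do not change when $\phi$ is replaced by
  $a\phi+b$ with $a>0$, so we may first move $\phi$ close to the identity. This
  gives the finite-sample theorem.
\end{enumerate}
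The expansion under the integral and the return to the scale of the risk are
both eliminated.

The ingredients have precedents. Comparing the minimizers of uniformly close
functions is the standard argument of empirical risk minimization
\citep{vapnik1998}, and BH use it too. Affine invariance is classical in
utility theory \citep{pratt1964,klibanoff2005}. The distance from $\phi$ to the
identity enters the last stage of the proof in BH, who note in a footnote that
their bounds can be carried to the scale of the risk in terms of it. Our point
is that this distance suffices by itself, and that it also accounts for the
curvature term in their bound.

Section~\ref{sec:prelim} sets out the background, and
Section~\ref{sec:stat} states the main results. Section~\ref{sec:mc}, on which
they do not depend, treats the Monte Carlo approximation.
Section~\ref{sec:discussion} compares the arguments. All proofs are in
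Appendix~\ref{app:proofs}.

\section{Bayesian and Decision-Theoretic Background}\label{sec:prelim}

\subsection{The Dirichlet Process}

Fix $\alpha>0$ and a probability measure $p_0$ on $\Xi$. The posterior in
\eqref{eq:criterion} is
\[
  \Q=\mathrm{DP}(\alpha+n,\bar p),\qquad
  \bar p:=\frac{n}{\alpha+n}\,\pn+\frac{\alpha}{\alpha+n}\,p_0 .
\]
By the definition of the DP \citep{ferguson1973}, for $p\sim\Q$ and a Borel set
$A$, the variable $p(A)$ has a (possibly degenerate) Beta law with mean
$\bar p(A)$. Approximating $h(\theta,\cdot)$ uniformly by simple functions
gives $\E_{p\sim\Q}[\R_p(\theta)]=\R_{\bar p}(\theta)$. Put
\[
  \Delta_n:=\sup_{\theta\in\Theta}|\R_{\pn}(\theta)-\Rs(\theta)|,\qquad
  e_n:=\frac{n}{\alpha+n}\Delta_n+\frac{\alpha}{\alpha+n}K .
\]
Since $|\R_{p_0}-\Rs|\le K$, we have
\begin{equation}\label{eq:mean}
  \big|\E_{p\sim\Q}[\R_p(\theta)]-\Rs(\theta)\big|\le e_n
  \qquad\text{for all }\theta\in\Theta .
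\end{equation}
Section~\ref{sec:stat} uses nothing else about $\Q$.

\subsection{Ambiguity Aversion}

Criterion \eqref{eq:criterion} is an instance of the smooth ambiguity model of
\citet{klibanoff2005}, in which the curvature of $\phi$ expresses aversion to
uncertainty about $p$. When $\phi$ is twice continuously differentiable on
$(0,K)$, write
\[
  M_\phi:=\sup_{t\in(0,K)}\phi'(t),\qquad
  \gamma_\phi^*:=\sup_{t\in(0,K)}\frac{\phi''(t)}{\phi'(t)} .
\]
Here $\phi'>0$ on $(0,K)$, because $\phi$ is convex and strictly increasing.
For $a>0$, replacing $\phi$ by $a\phi+b$ replaces $\V$ by $a\V+b$. This
preserves the minimizers and the Arrow--Pratt coefficient $\phi''/\phi'$, and
leaves $a$ and $b$ at our disposal.

\section{Statistical Properties}\label{sec:stat}

Like BH, we assume that minimizers
\[
  \theta_n\in\operatorname*{arg\,min}_{\theta\in\Theta}\V(\theta),\qquad
  \theta_*\in\operatorname*{arg\,min}_{\theta\in\Theta}\Rs(\theta)
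\]
exist. Both guarantees come from the next statement, which holds for every
sample.

\begin{lemma}\label{lem:chain}
Let $a>0$, $b\in\mathbb R$ and $s:=e_n+\sup_{t\in[0,K]}|a\phi(t)+b-t|$. Then
\[
  \Rs(\theta_*)-s\;\le\;\Rs(\theta_n)-s\;\le\;a\V(\theta_n)+b
  \;\le\;\Rs(\theta_*)+s .
\]
In particular, $0\le\Rs(\theta_n)-\Rs(\theta_*)\le2s$.
\end{lemma}

\paragraph{Finite-Sample Guarantees.}
The choice $a=1/M_\phi$ gives Theorem 3.3 of BH, which is
inequality~\eqref{eq:prob} below.

\begin{theorem}\label{thm:finite}
Suppose that $\phi$ is twice continuously differentiable on $(0,K)$ and that
$M_\phi$ and $\gamma_\phi^*$ are finite. For every sample,
\begin{equation}\label{eq:excess}
  \Rs(\theta_n)-\Rs(\theta_*)\le 2e_n+K^2\gamma_\phi^* .
\end{equation}
Consequently, for all $\delta>0$,\footnote{We prove that the event on the right
is contained in the event on the left. If their measurability is not assumed,
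the inequality holds for inner and for outer probabilities.}
\begin{equation}\label{eq:prob}
  \mathbb P\big[\phi(\Rs(\theta_n))-\phi(\Rs(\theta_*))\le\delta\big]
  \ge
  \mathbb P\left[\Delta_n\le\frac{\alpha+n}{n}
  \left(\frac{\delta}{2M_\phi}-\frac{\alpha K}{\alpha+n}
  -\frac{K^2}{2}\gamma_\phi^*\right)\right].
\end{equation}
\end{theorem}

Inequality \eqref{eq:excess} bounds the excess risk itself and does not involve
$M_\phi$. Converting the bound of BH to this scale by the mean value theorem
would cost a factor $M_\phi/\inf\phi'$, which is $e^{K/\beta}$ for their choice
$\phi(t)=\beta e^{t/\beta}-\beta$.

\paragraph{Asymptotic Guarantees.}
Now let $\phi=\phi_n$ vary with $n$. Theorem 3.4 of BH assumes that
$\Delta_n\to0$ almost surely, that every $\phi_n$ is as in
Theorem~\ref{thm:finite}, and that
\[
  \text{(i)}\ \ \gamma^*_{\phi_n}\to0,\qquad
  \text{(ii)}\ \ \sup_n M_{\phi_n}<\infty,\qquad
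  \text{(iii)}\ \ \sup_{t\in[0,K]}|\phi_n(t)-t|\to0 .
\]
The choice $a=1$, $b=0$ gives the same conclusion without (i), (ii) or
differentiability.

\begin{theorem}\label{thm:asymptotic}
If $\Delta_n\to0$ almost surely and \textup{(iii)} holds, then almost surely
\[
  \lim_{n\to\infty}\Rs(\theta_n)=\Rs(\theta_*),\qquad
  \lim_{n\to\infty}\V(\theta_n)=\Rs(\theta_*).
\]
\end{theorem}

\begin{remark}
Condition (iii) is necessary if the conclusion is to hold for all losses. The
constant loss $h\equiv t$ has $\Delta_n=0$ and $\V\equiv\phi_n(t)$, so the
second limit forces $\phi_n(t)\to t$ for each $t\in[0,K]$. This convergence is
uniform, because the $\phi_n$ are monotone and the limit is continuous.
Conditions (i) and (ii) do not follow from (iii): the transforms
$\phi_n(t)=t+n^{-1}(t/K)^{n^2}$ satisfy (iii) and violate both.
\end{remark}

\section{Monte Carlo Approximation}\label{sec:mc}

For computation, BH fix the sample and replace $\Q$ by $N$ truncated draws.
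Take independent variables $B_{ij}\sim\mathrm{Beta}(1,\alpha+n)$ for $i,j\ge1$
and $\xi_{ij}\sim\bar p$ for $i\ge1$, $j\ge0$. Put
$r_{iT}:=\prod_{j=1}^T(1-B_{ij})$, with $r_{i0}:=1$, and
$p_{ij}:=B_{ij}r_{i,j-1}$. Define
\[
  P_i:=\sum_{j=1}^\infty p_{ij}\delta_{\xi_{ij}},\qquad
  P_i^T:=\sum_{j=1}^T p_{ij}\delta_{\xi_{ij}}+r_{iT}\delta_{\xi_{i0}} .
\]
By \citet{sethuraman1994}, the $P_i$ are iid with law $\Q$. The approximate
criterion is\footnote{An almost sure limit in $(T,N)$ requires a joint
construction of the approximations, which BH leave implicit. We use the natural
one: increasing $T$ or $N$ extends the same simulation.}
\[
  \Vh(\theta,T,N):=\frac1N\sum_{i=1}^N\phi\big(\R_{P_i^T}(\theta)\big),
\]
and $\hat\theta_n(T,N)$ denotes a minimizer, assumed to exist. The following is
Theorem 4.4 of BH.

\begin{theorem}\label{thm:mc}
Let $\Theta$ be bounded and let $\phi$ be $M$-Lipschitz. Let $h(\cdot,\xi)$ be
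$c(\xi)$-Lipschitz for every $\xi$, where $c$ is measurable and
$C:=\int c\,\mathrm d\bar p<\infty$. Then almost surely, as
$\min(T,N)\to\infty$,
\[
  D_{T,N}:=\sup_{\theta\in\Theta}|\Vh(\theta,T,N)-\V(\theta)|\to0,
\]
and both $\Vh(\hat\theta_n(T,N),T,N)$ and $\V(\hat\theta_n(T,N))$ converge to
$\V(\theta_n)$.
\end{theorem}

BH state the moment condition as $\sup_TC_T<\infty$, where
$C_T=\E\int c\,\mathrm dP_1^T$. The weights sum to one and are independent of
the atoms, so $C_T=C$ for every $T$. They derive the theorem from an
exponential deviation bound based on bracketing numbers (their Lemma 4.3),
which we neither use nor reprove. We keep their coupling of $P_i^T$ with $P_i$
and observe that $r_{iT}$ decreases in $T$. The classical finite-net proof of
the uniform strong law \citep[cf.][]{jennrich1969} then handles all large $T$
at once.

\section{Discussion}\label{sec:discussion}

The argument of BH is already elementary, but it compares $\V$ with
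$\phi\circ\Rs$. That choice calls for a different tangent line at each
$\theta$, a remainder depending on $p$ and $\theta$, and a final change of
scale. Comparing an affine image of $\V$ with $\Rs$ requires one line for all
$\theta$ and $p$. Derivatives then appear only in a deterministic estimate on a
function of one variable, and not at all in the proof of consistency.

Like the original, our proof of the statistical guarantees uses only the mean
of the posterior, so it covers any random probability measure with mean
$\bar p$. It also shares the original's limitation: posterior concentration is
not exploited, and the term $K^2\gamma_\phi^*$ in \eqref{eq:excess} does not
decay when $\phi$ is fixed.

\appendix

\section{Technical Proofs}\label{app:proofs}

\paragraph{Proof of Lemma~\ref{lem:chain}.}
The quantity $a\V(\theta)+b=\E_{p\sim\Q}[a\phi(\R_p(\theta))+b]$ is within
$\sup_t|a\phi(t)+b-t|$ of $\E_{p\sim\Q}[\R_p(\theta)]$. By \eqref{eq:mean}, it
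is therefore within $s$ of $\Rs(\theta)$. The optimality of $\theta_*$ and
$\theta_n$ now gives
\begin{equation}\label{eq:chain}
  \Rs(\theta_*)-s\le\Rs(\theta_n)-s\le a\V(\theta_n)+b
  \le a\V(\theta_*)+b\le\Rs(\theta_*)+s ,
\end{equation}
as claimed. \qed

\paragraph{Proof of Theorem~\ref{thm:finite}.}
Let $\psi:=\phi/M_\phi+b$, with $b$ chosen so that $\psi(K/2)=K/2$. On $(0,K)$
we have $\sup\psi'=1$ and $0\le\psi''\le\gamma_\phi^*\psi'\le\gamma_\phi^*$,
hence $|\psi'-1|\le K\gamma_\phi^*$. Every $t\in[0,K]$ is within $K/2$ of the
fixed point $K/2$, so $|\psi(t)-t|\le K^2\gamma_\phi^*/2$.
Lemma~\ref{lem:chain} now gives \eqref{eq:excess}. Since $\phi$ is
$M_\phi$-Lipschitz,
\[
  \phi(\Rs(\theta_n))-\phi(\Rs(\theta_*))
  \le M_\phi\big(2e_n+K^2\gamma_\phi^*\big).
\]
The event on the right of \eqref{eq:prob} says exactly that this bound is at
most $\delta$. \qed

\paragraph{Proof of Theorem~\ref{thm:asymptotic}.}
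Apply Lemma~\ref{lem:chain} with $a=1$ and $b=0$. Both $\Rs(\theta_n)$ and
$\V(\theta_n)$ lie within $2s$ of $\Rs(\theta_*)$, and
$s=e_n+\sup_t|\phi_n(t)-t|\to0$ almost surely. \qed

\paragraph{Proof of Theorem~\ref{thm:mc}.}
The functions $f_i(\theta):=\phi(\R_{P_i}(\theta))$ are iid and bounded, with
mean $\V(\theta)$. Each is $ML_i$-Lipschitz, where the
$L_i:=\int c\,\mathrm dP_i$ are iid with mean $C$. Hence $\V$ is
$MC$-Lipschitz. The measures $P_i^T$ and $P_i$ differ only in where they place
mass $r_{iT}$, so $|\R_{P_i^T}-\R_{P_i}|\le Kr_{iT}\le Kr_{ik}$ whenever
$T\ge k$.

For each integer $k\ge1$, choose a finite $1/k$-net $F_k\subseteq\Theta$ of the
bounded set $\Theta$. Replacing $P_i^T$ by $P_i$, and then $\theta$ by a
nearest point of $F_k$, gives
\[
  \sup_{T\ge k}D_{T,N}\le
  \frac MN\sum_{i=1}^N\Big(Kr_{ik}+\frac{L_i+C}{k}\Big)
  +\max_{\theta\in F_k}\Big|\frac1N\sum_{i=1}^Nf_i(\theta)-\V(\theta)\Big| .
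\]
By the strong law of large numbers, almost surely and simultaneously for all
$k$, the right side converges as $N\to\infty$ to
\[
  MK\Big(\frac{\alpha+n}{\alpha+n+1}\Big)^k+\frac{2MC}{k}.
\]
Letting $k\to\infty$ shows that $D_{T,N}\to0$. Finally, as in \eqref{eq:chain},
\[
  \V(\theta_n)-D_{T,N}\le\V(\hat\theta_n(T,N))-D_{T,N}
  \le\Vh(\hat\theta_n(T,N),T,N)\le\V(\theta_n)+D_{T,N},
\]
which gives the other two limits. \qed

\end{document}
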